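# Dynamic attackers are nearly static: Tight certificates for adaptive online data poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bose, Lessard, Fazel and Dvijotham (2025) bound the long-run loss that an adaptive data poisoner can inflict on an online learner. Their bound depends on a free dual function, and its tightness is left to a strong duality hypothesis. We construct a near-optimal dual function for stochastic subgradient descent on any $\ell_2$-regularized convex Lipschitz loss, a class that contains both of their learners. For every Lipschitz adversarial objective, the resulting certificate is matched within $O(\sqrt\eta)$, where $\eta$ is the learning rate, by a periodic attack that never observes the model.

We then reduce dynamic certification to static certification. If no static gradient shift of $k$ times the poisoning budget produces a $[0,1]$-valued loss above $s$, then no adaptive attacker exceeds $s+(1-s)e^{2-2k^2}+O(\sqrt\eta)$, in any dimension. The term $e^{2-2k^2}$ is exactly optimal for every $k>1$, already for the hinge-loss learner. Finally, we show that the quadratic dual functions used in earlier work can be exponentially weaker.

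## 1 INTRODUCTION

A model that keeps training on user feedback can be attacked by someone who watches it change and chooses each poisoned example accordingly. Bose et al. (2025) gave a general certificate against such attackers. Their main theorem states that every function $\lambda$ of the model parameters yields an upper bound $\mathrm{Cert}(\lambda)$ on the attacker's long-run average reward.

That theorem is one-sided. It does not say which $\lambda$ to use, and the authors identify the best bound with the true worst case only under the hypothesis of strong duality. Their applications take $\lambda$ quadratic, with no estimate of what this choice costs. So a large certificate could mean either a vulnerable learner or a poor $\lambda$. We ask how close the certificate can be to a real attack, and how much more a dynamic attacker can achieve than a static one.

We answer both questions for regularized convex stochastic subgradient descent, without assuming smoothness, ergodicity or a compact parameter space. We make four contributions.

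1. We construct a $\lambda$ whose certificate is within $O(\sqrt\eta)$ of the reward of an oblivious periodic attack, on every instance with a Lipschitz adversarial objective (Theorem 1(a)). The order $\sqrt\eta$ in this comparison is optimal (Theorem 2).
2. We bound the certificate by a formula that involves only statically poisoned models. The bound has no explicit dependence on the dimension, and it has a finite-horizon form (Theorem 1(b), (c)).
3. We show that the resulting price of dynamic poisoning, $e^{2-2k^2}$, is exact, including the leading constant (Theorem 3).
4. For both learners of Bose et al., we give instances where, as $\eta\to0$, our certified damage is exponentially smaller than that of every quadratic $\lambda$ (Theorems 2 and 4).

### 1.1 Related Work

**Data Poisoning.** Online attacks were developed by Wang and Chaudhuri (2018) and posed as optimal control problems by Zhang et al. (2020). Margiotta et al. (2023) compute steady states of attacked linear learners. Describing a static attack through its effect on the optimality conditions, as we do in Section 2.2, follows Koh et al. (2022).

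**Certified Poisoning Defense.** Steinhardt et al. (2017) and Sosnin et al. (2024) certify against poisoning of a fixed dataset. Taheri and Zamani (2026) give sufficient conditions for the safety of stochastic training, using learned barrier functions. Bose et al. (2025) is the closest work, and we know of no later tightness result for their certificate. Gösgens and Van Parys (2025) and Sangsiri and Tao (2026) study adversarial gradient errors. They bound the suboptimality of the training objective, whereas our attacker may have an unrelated objective.

**Techniques.** Duality gaps can occur in average-reward control (see Avrachenkov et al., 2020). Our $\lambda$ adapts the required-supply construction of Willems (1972). The asymptotic optimality of open-loop controls is familiar from mean-field limits (Gast et al., 2012). Lemma 3 is our main analytic step. Its case $E=\{1,\dots,T\}$ is the classical energy estimate for gradient flows (Brézis, 1973). Its proof combines the rising-sun approach to inequalities of John–Nirenberg type (John and Nirenberg, 1961) with a comparison of nested time windows, as in last-iterate analysis (Shamir and Zhang, 2013; Zamani and Glineur, 2023).

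## 2 PROBLEM SETUP

We use the threat model of Bose et al. (2025). Appendix A lists the notation.

**Online learning algorithm.** Let $\Theta\subseteq\mathbb R^d$ be closed and convex, with $0\in\Theta$. Starting from an arbitrary $\theta_0\in\Theta$, the learner runs
$$\theta_t=\mathrm{Proj}_\Theta\big((1-\eta\sigma)\theta_{t-1}-\eta H_t\big),\qquad H_t=H(\theta_{t-1},z_t,w_t).$$
Here $z_t$ is the data point and $w_t$ is i.i.d. internal noise. The learning rate $\eta>0$ and the regularization $\sigma>0$ satisfy $q:=1-\eta\sigma>0$.

**Poisoned learning algorithm.** Before round $t$ the adversary picks $a_t\in\mathcal A$, as a possibly randomized function of the whole past. Then $z_t=a_t$ with probability $\epsilon\in(0,1)$, and otherwise $z_t\sim\mathbb P^{\rm data}$.

**Assumption 1.** There are constants $M,R>0$, a convex $M$-Lipschitz function $L$, and convex $R$-Lipschitz functions $l_a$ on $\mathbb R^d$ such that, for all $\theta\in\Theta$ and $a\in\mathcal A$,
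$$\mathbb E[H\mid\theta,a]\in\partial(L+\epsilon l_a)(\theta),\qquad \mathbb E[\|H\|^2\mid\theta,a]\le M^2 .$$

This covers hinge and logistic losses with bounded features, as well as mean estimation, with or without added noise. Put
$$f(\theta)=L(\theta)+\tfrac\sigma2\|\theta\|^2,\qquad \Delta=2M\sqrt{\frac{\eta}{\sigma q}} .$$

### 2.1 Adversarial Objective

The adversary has an objective $\ell:\Theta\to\mathbb R$ and earns
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,\ell(\theta_t).$$
Let $\rho_{\rm dyn}$ be the supremum of this reward over all adversaries. Let $\rho_{\rm per}$ be its supremum over periodic sequences $(a_t)$ fixed in advance.

Write $\theta'$ for the next iterate from $\theta$. The certificate of Bose et al. and its best value are
$$\mathrm{Cert}(\lambda)=\sup_{\theta\in\Theta,\,a\in\mathcal A}\Big\{\mathbb E[\lambda(\theta')\mid\theta,a]+\ell(\theta)-\lambda(\theta)\Big\},\qquad C^\star=\inf_\lambda \mathrm{Cert}(\lambda).$$
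The infimum runs over continuous $\lambda$ of at most quadratic growth. Telescoping gives
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\ell(\theta_t)\le \mathrm{Cert}(\lambda)+\frac{\lambda(\theta_0)-\mathbb E\lambda(\theta_T)}T.\tag{1}$$
The second moments of $\theta_t$ are bounded, because $\|\theta_t\|_{L^2}\le q\|\theta_{t-1}\|_{L^2}+\eta M$. Hence $\rho_{\rm dyn}\le C^\star$, which is their Theorem 1 in this setting.

### 2.2 The Static Profile

Define
$$\theta^\star(g)=\operatorname*{argmin}_{\theta\in\Theta}\{f(\theta)-\langle g,\theta\rangle\},\qquad S(k)=\sup_{\|g\|\le k\epsilon R}\ell(\theta^\star(g)).$$
We call $S$ the *static profile*. Its definition involves no trajectory and no learning rate.

Suppose a static attacker adds poisoned points of total weight $k\epsilon$ to the objective $f$. The resulting minimizer is $\theta^\star(g)$ for some $\|g\|\le k\epsilon R$, so $S(k)$ bounds the attacker's reward. For mean estimation every such $g$ is realizable. For the hinge loss, $\theta^\star(g)$ is realized by the single point $g/w$ with weight $w=\max\{\|g\|,\langle g,\theta^\star(g)\rangle\}$, which can exceed $\|g\|$.

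### 2.3 Technical Approach: A Two-Sided Certificate

**Theorem 1.** *Let Assumption 1 hold and let $\ell$ be $K$-Lipschitz.*

*(a) The certificate is nearly attained by an oblivious attack:*
$$\rho_{\rm per}\le\rho_{\rm dyn}\le C^\star\le\rho_{\rm per}+2K\Delta .$$

*(b) Let $\xi$ be a standard exponential random variable. For every convex nondecreasing $\Psi:[0,\infty)\to\mathbb R$,*
$$C^\star\le\sup_{k\ge0}\big\{S(k)-\Psi(k^2)\big\}+\mathbb E\,\Psi\Big(\frac{1+\xi}2\Big)+K\Delta .$$

*(c) If $0\le\ell\le1$, then for every $k\ge1$,*
$$C^\star\le S(k)+\big(1-S(k)\big)\,e^{2-2k^2}+K\Delta .$$

*For every adversary and every horizon $T$, the right sides of (b) and (c) also bound $\frac1T\sum_{t<T}\mathbb E\ell(\theta_t)$, once $\Delta$ is replaced by*
$$\Delta_T=\big(\Delta^2+\|\theta_0-\theta^\star(0)\|^2/(\eta\sigma T)\big)^{1/2}.$$

*Proof outline.* We track the learner by a deterministic proximal iteration that receives the same poison (Lemma 1). We then define $\lambda(\theta)$ as the least cost of steering that iteration near $\theta$ (Lemma 2). Each proximal iterate is a static model $\theta^\star(g_t)$, and Lemma 3 bounds how often $g_t$ can be large. The full proof is in Appendix B. ∎

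**Remark.** Up to the term $K\Delta$, a bound on $S(2)$ is a dynamic certificate with additive error $0.0025$. A bound on $S(3)$ gives error $1.2\times10^{-7}$. Any upper bound on $S$ can be used.

## 3 MEAN ESTIMATION

Translate the clean mean to $0$, and let $\Sigma$ be the clean covariance. The first learner of Bose et al. is
$$\theta_t=(1-\eta)\theta_{t-1}+\eta z_t+\eta Bw_t,\qquad w_t\sim\mathcal N(0,I),$$
with $\Theta=\mathbb R^d$ and $\mathcal A=\{\|a\|\le R\}$. Assumption 1 holds with $\sigma=1$, $L=0$, $l_a(\theta)=-\langle a,\theta\rangle$ and
$$M^2=\epsilon R^2+(1-\epsilon)\operatorname{tr}\Sigma+\operatorname{tr}BB^\top.$$
Here $\theta^\star(g)=g$.

**Theorem 2.** *(i) For $\ell(\theta)=\|\theta\|^2$, we have $\epsilon^2R^2\le\rho_{\rm per}\le C^\star\le(\epsilon R+\Delta)^2$.*

*Now let $d=R=B=1$ and $\Sigma=0$.*

*(ii) For $\ell(\theta)=-|\theta|$,*
$$\rho_{\rm dyn}-\rho_{\rm per}\ge\sqrt{\frac\eta\pi}-\frac{\eta(1+\epsilon)}{2\epsilon(1-\eta)} .$$

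*(iii) For $k\ge1$ and $\ell(\theta)=\min\{1,(|\theta|/\epsilon-k)_+\}$, every quadratic $\lambda$ has $\mathrm{Cert}(\lambda)\ge(2k+1)^{-2}$, whereas $C^\star\le e^{2-2k^2}+\Delta/\epsilon$.*

The proof is in Appendix C. Part (i) treats the squared error, which is not Lipschitz. Part (ii) shows that the last inequality of Theorem 1(a) has the correct order in $\eta$.

## 4 BINARY CLASSIFICATION

Let $z$ be the feature vector multiplied by its label. Clean points lie in the unit ball, and $\mathcal A$ is the unit ball. The second learner of Bose et al. is
$$\theta_t=(1-\eta\sigma)\theta_{t-1}+\eta\,\mathbf 1[\langle\theta_{t-1},z_t\rangle\le1]\,z_t .$$
We may take $\Theta$ to be $\mathbb R^d$ or the invariant ball of radius $1/\sigma$. The update is discontinuous, but Assumption 1 holds with $M=R=1$ and
$$l_a(\theta)=(1-\langle\theta,a\rangle)_+,\qquad L=(1-\epsilon)\,\mathbb E_{z\sim\mathbb P^{\rm data}}\,l_z.$$

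**Theorem 3.** *Let $k>1$ and $\delta>0$. There is a dimension $d$ with the following property, where $\mathbb P^{\rm data}$ is uniform on the standard basis and $\Theta=\mathbb R^d$. For every sufficiently small $\epsilon$, there are $\sigma>0$ and a Lipschitz $\ell:\mathbb R^d\to[0,1]$ such that*
$$S(k)=0\qquad\text{and}\qquad\liminf_{\eta\to0}\rho_{\rm per}\ge e^{2-2k^2}-\delta .$$

*Proof outline.* Every coordinate of the clean optimum sits at a kink of the loss. A static shift of size $k\epsilon$ cannot push all coordinates below their kinks at once. The periodic attacker displaces them at geometrically spaced times, and then slows their return so that they are all displaced together for part of each period. The full proof is in Appendix D. ∎

Replacing $\ell$ by $s+(1-s)\ell$ shows that, as $\eta\to0$, Theorem 1(c) is the exact worst case for every $k>1$ and every value $S(k)=s$.

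The next result uses the objective of Bose et al., namely the hinge loss on the clean distribution.

**Theorem 4.** *Let $d=1$, $\epsilon\le1/3$, $\sigma=\epsilon/2$, $\eta\le1/2$ and $\Theta=[-1/\sigma,1/\sigma]$. Let $\mathbb P^{\rm data}$ be uniform on $\{\pm1\}$ and let $\ell=\mathbb E_{z\sim\mathbb P^{\rm data}}l_z$, so that $\min\ell=1$. Every quadratic $\lambda$ has $\mathrm{Cert}(\lambda)\ge1+\epsilon/6$, whereas*
$$C^\star\le1+\tfrac12\exp\Big(1-\frac{(1-\epsilon)^2}{2\epsilon^2}\Big)+\frac\Delta2 .$$

The proof is in Appendix D. As $\eta\to0$, the certified excess loss falls from $\Omega(\epsilon)$ to $e^{-\Omega(1/\epsilon^2)}$.

## 5 CONCLUSION AND FUTURE WORK

For regularized convex learners, the certificate of Bose et al. is tight up to $O(\sqrt\eta)$, and observing the model gains the attacker at most that much. The remaining advantage over static poisoning comes from varying the poison in time, and Theorems 1(c) and 3 determine its worst case exactly.

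The results have three limitations. First, the original upper bound applies to arbitrary update rules, while ours need convexity and regularization. Second, the term $K\Delta$ is small only when $\eta/\sigma$ is small, so at large step sizes a quadratic certificate may beat parts (b) and (c). We do not know whether $C^\star=\rho_{\rm dyn}$ for the hinge learner at fixed $\eta$. Third, evaluating $S$ or our $\lambda$ is in general a nonconvex problem, and we claim no polynomial-time algorithm. Any efficient upper bound on $S$ would transfer to the dynamic setting through Theorem 1.

## References

- K. Avrachenkov, V. Gaitsgory, L. Gamertsfelder (2020). LP based upper and lower bounds for Cesàro and Abel limits of the optimal values in problems of control of stochastic discrete time systems. arXiv:2010.15375.
- A. Bose, L. Lessard, M. Fazel, K. Dvijotham (2025). Keeping up with dynamic attackers: Certifying robustness to adaptive online data poisoning. AISTATS. arXiv:2502.16737.
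- H. Brézis (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.
- N. Gast, B. Gaujal, J.-Y. Le Boudec (2012). Mean field for Markov decision processes: from discrete to continuous optimization. *IEEE Trans. Automat. Control* 57.
- M. Gösgens, B. Van Parys (2025). Subgradient methods for nonsmooth convex functions with adversarial errors. arXiv:2510.03072.
- F. John, L. Nirenberg (1961). On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14.
- P. W. Koh, J. Steinhardt, P. Liang (2022). Stronger data poisoning attacks break data sanitization defenses. *Machine Learning* 111.
- R. Margiotta, S. Goldt, G. Sanguinetti (2023). Attacks on online learners: a teacher-student analysis. NeurIPS.
- N. Sangsiri, Y. Tao (2026). Distributed learning with adversarial gradient perturbations. arXiv:2605.03313.
- O. Shamir, T. Zhang (2013). Stochastic gradient descent for non-smooth optimization. ICML.
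- P. Sosnin, M. Müller, M. Baader, C. Tsay, M. Wicker (2024). Certified robustness to data poisoning in gradient-based training. arXiv:2406.05670.
- J. Steinhardt, P. W. Koh, P. Liang (2017). Certified defenses for data poisoning attacks. NeurIPS.
- S. Taheri, M. Zamani (2026). Probabilistic robustness certificates against adversarial attacks. arXiv:2612.04159.
- Y. Wang, K. Chaudhuri (2018). Data poisoning attacks against online learning. arXiv:1808.08994.
- J. C. Willems (1972). Dissipative dynamical systems, part I. *Arch. Rational Mech. Anal.* 45.
- M. Zamani, F. Glineur (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
- X. Zhang, X. Zhu, L. Lessard (2020). Online data poisoning attacks. L4DC.

## A Notations

| Notation | Meaning |
|---|---|
| $q=1-\eta\sigma$, $\ \hat\eta=\eta/q$ | contraction factor and proximal step size |
| $\iota$ | convex indicator function of $\Theta$ |
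| $X=\{x\in\Theta:\lVert x\rVert\le M/\sigma\}$ | state space of the proximal iteration |
| $\theta^\star(g)$, $\ S(k)$ | static model and static profile |
| $\rho_{\rm per}$, $\ \rho_{\rm dyn}$, $\ C^\star$ | best periodic attack, adaptive attack and certificate |

## B Proofs

### B.1 Tracking the learner

For $a\in\mathcal A$, define
$$P_a(x)=\operatorname*{argmin}_{y\in\Theta}\Big\{f(y)+\epsilon l_a(y)+\frac{\|y-x\|^2}{2\hat\eta}\Big\}.$$
The optimality condition says that $x'=P_a(x)$ exactly when
$$(qx-x')/\eta\in\partial(L+\epsilon l_a+\iota)(x').\tag{2}$$
A *path* is a sequence $x_0=\theta^\star(0)$, $x_t=P_{a_t}(x_{t-1})$ for $1\le t\le T$, where $T\ge0$.

**Lemma 1.** *Each $P_a$ is a $q$-contraction of $X$ into itself, and $\theta^\star(0)\in X$. For $\theta\in\Theta$, $x\in X$ and $x'=P_a(x)$,*
$$\mathbb E\big[\|\theta'-x'\|^2\mid\theta,a\big]\le\|\theta-x\|^2-\eta\sigma\|\theta-x'\|^2+\eta\sigma\Delta^2.\tag{3}$$

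*Proof.* By (2), $P_a(x)$ is a proximal map evaluated at $qx$, so $P_a$ is $q$-Lipschitz.

Let $\bar H=\mathbb E[H\mid\theta,a]$. Then $\|\bar H\|\le M$ and $\bar H\in\partial(L+\epsilon l_a+\iota)(\theta)$. Monotonicity of the subdifferential and (2) give
$$\langle\eta\bar H-qx+x',\,\theta-x'\rangle\ge0.\tag{4}$$
At $\theta=0$ this yields $\|x'\|\le q\|x\|+\eta M\le M/\sigma$. Similarly, $-\sigma\theta^\star(0)\in\partial(L+\iota)(\theta^\star(0))$, and comparing with a subgradient of $L$ at $0$ gives $\|\theta^\star(0)\|\le M/\sigma$.

Put $G=\sigma\theta+H$. By (4),
$$\begin{aligned}2\eta\langle\mathbb EG,\theta-x'\rangle&\ge2\eta\sigma\|\theta-x'\|^2+2q\langle x-x',\theta-x'\rangle\\&\ge(2\eta\sigma+q)\|\theta-x'\|^2-q\|\theta-x\|^2 .\end{aligned}$$
Since $x'\in\Theta$, we have $\|\theta'-x'\|\le\|\theta-\eta G-x'\|$. Expanding the square gives
$$\mathbb E\|\theta'-x'\|^2\le q\|\theta-x\|^2-\eta\sigma\|\theta-x'\|^2+\eta^2\mathbb E\|G\|^2 .$$
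Finally, $\|G\|_{L^2}\le\sigma\|\theta-x\|+2M$. Because $\eta\sigma+q=1$, convexity of the square gives
$$\eta^2\mathbb E\|G\|^2\le\eta\sigma\|\theta-x\|^2+4\eta^2M^2/q=\eta\sigma\|\theta-x\|^2+\eta\sigma\Delta^2 .$$
This proves (3). ∎

### B.2 The dual function

**Lemma 2.** *Let $\gamma>0$, and let $\bar\ell:X\to\mathbb R$ satisfy $\ell(\theta)\le\bar\ell(x)+\gamma\|\theta-x\|^2$ on $\Theta\times X$. Suppose that every path satisfies $\sum_{t=1}^T\bar\ell(x_t)\le cT+c_0$. Define*
$$\lambda(\theta)=\inf_{\text{paths }(x_0,\dots,x_T)}\Big\{\sum_{t=1}^T\big(c-\bar\ell(x_t)\big)+\frac\gamma{\eta\sigma}\|\theta-x_T\|^2\Big\}.$$
*Then $\lambda$ is continuous, $-c_0\le\lambda(\theta)\le\frac\gamma{\eta\sigma}\|\theta-\theta^\star(0)\|^2$, and $\mathrm{Cert}(\lambda)\le c+\gamma\Delta^2$.*

*Proof.* The lower bound on $\lambda$ follows from the hypothesis, and the upper bound comes from the path with $T=0$. Since $X$ is bounded, the functions in the infimum are locally Lipschitz with common constants. So $\lambda$ is continuous.

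Fix $\theta$, $a$ and a path, and let $Q$ be the expression in braces. Extend the path by $x'=P_a(x_T)$, and use the extended path to bound $\lambda(\theta')$. By (3),
$$\mathbb E[\lambda(\theta')\mid\theta,a]\le Q+c-\bar\ell(x')-\gamma\|\theta-x'\|^2+\gamma\Delta^2\le Q+c+\gamma\Delta^2-\ell(\theta).$$
Take the infimum over paths. ∎

If $\ell$ is $K$-Lipschitz, we may take $\bar\ell=\ell+K^2/(4\gamma)$. Choosing $\gamma=K/(2\Delta)$ gives
$$\sum_{t=1}^T\ell(x_t)\le cT+c_0\ \text{ on all paths}\quad\Longrightarrow\quad C^\star\le c+K\Delta.\tag{5}$$
If $c_0=0$, then $\lambda\ge0$. In that case (1) bounds the average over $T$ rounds by $c+K^2/(4\gamma)+\gamma\Delta_T^2$, which equals $c+K\Delta_T$ at $\gamma=K/(2\Delta_T)$.

### B.3 How often the subgradient can be large

**Lemma 3.** *Let $\varphi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be proper and convex, with minimizer $x_0$. Suppose that for $1\le t\le T$,*
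$$x_t=x_{t-1}+\hat\eta(u_t-g_t),\qquad g_t\in\partial\varphi(x_t),\qquad\|u_t\|\le r,$$
*where $r>0$. Then every nonempty $E\subseteq\{1,\dots,T\}$ satisfies*
$$\frac1{|E|}\sum_{t\in E}\|g_t\|^2\le r^2\Big(1+\frac12\log\frac T{|E|}\Big).$$

*Proof.* Replacing $\varphi$ by $\varphi(\hat\eta r\,\cdot)/(\hat\eta r^2)$ and rescaling, we may assume $\hat\eta=r=1$. Put $g_0=0$ and $p_t=g_t-u_t=x_{t-1}-x_t$.

*Step 1: convexity.* For integers $0\le i\le j\le T$, the subgradient inequality gives
$$\sum_{t=i+1}^j\langle g_t,p_t\rangle\le\varphi(x_i)-\varphi(x_j)\le\sum_{t=i+1}^j\langle g_i,p_t\rangle .$$
Extend the sequences to step functions by $g(s)=g_{\lceil s\rceil}$, and likewise for $u$ and $p$. Then for all real $0\le a\le b\le T$,
$$\int_a^b\langle g(s)-g(a),p(s)\rangle\,ds\le0.\tag{6}$$
Indeed, the integrand vanishes on $(a,\lceil a\rceil]$, and the integral is affine in $b$ between consecutive integers.

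*Step 2: an interval functional.* For $a<b$, let $m$ be the mean of $p$ on $[a,b]$, and set
$$J(a,b)=\int_a^b\big(\|g\|^2-\|u\|^2+\|p-m\|^2\big)=2\int_a^b\langle g,p\rangle-(b-a)\|m\|^2 .$$
The two forms agree because $u=g-p$. Set $J(a,a)=0$. The functional has four properties.

- **(J1)** $J(a,b)\ge\int_a^b(\|g\|^2-1)$, by the first form.
- **(J2)** $J(a,b)+J(b,c)\le J(a,c)$, by the first form, since the mean minimizes squared deviation.
- **(J3)** $J(0,b)\le0$, by the second form and (6) with $a=0$.
- **(J4)** If $s\ge1$ and $a'=b-s(b-a)\ge0$, then $J(a,b)\le\frac1sJ(a',b)+\frac{b-a}2\log s$.

To prove (J4), fix $b$ and let $N(a)=J(a,b)/(b-a)$. This function is continuous and piecewise $C^1$ on $[0,b)$. At noninteger $a$, differentiating the second form gives
$$\partial_aJ=-2\langle g(a)-m,p(a)\rangle-\|m\|^2 .$$
By (6), $N(a)\le2\langle g(a),m\rangle-\|m\|^2$. Therefore
$$\begin{aligned}(b-a)N'(a)=\partial_aJ+N(a)&\le-2\langle g(a)-m,\,p(a)-m\rangle\\&=-2\|g(a)-m\|^2+2\langle g(a)-m,u(a)\rangle\le\tfrac12 .\end{aligned}$$
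Integrating from $a'$ to $a$ gives $N(a)\le N(a')+\frac12\log s$, which is (J4).

*Step 3: stretching and merging.* Let $\Phi(w,\omega)=\frac w2\log(1+\omega/w)$, with $\Phi(0,\omega)=0$. For $\omega\ge0$ this is nondecreasing in $w$.

Let $c\in[0,T]$, and let $I_1,\dots,I_n\subseteq[c,T]$ be nondegenerate intervals with disjoint interiors. Write $w$ for their total length and $\omega=T-c-w$ for the uncovered length. We claim that
$$J(0,c)+\sum_{j=1}^nJ(I_j)\le\Phi(w,\omega).\tag{7}$$

We use induction on $n$. The case $n=0$ is (J3). For $n\ge1$, stretch all the intervals to the left by a common factor $s\ge1$, keeping their right endpoints fixed. Take the largest $s$ for which the stretched intervals $I_j^s$ lie in $[c,T]$ and have disjoint interiors. Then some $I_j^s$ touches its left neighbor or touches $[0,c]$.

Merge that pair using (J2). The new configuration has $n-1$ intervals besides the initial one. Their total length is at most $sw$, and the uncovered length is $\omega-(s-1)w$. By induction and the monotonicity of $\Phi$,
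$$J(0,c)+\sum_jJ(I_j^s)\le\frac{sw}2\log\frac{w+\omega}{sw}.$$
By (J3), $J(0,c)\le J(0,c)/s$. Combining this with (J4),
$$J(0,c)+\sum_jJ(I_j)\le\frac w2\log\frac{w+\omega}{sw}+\frac w2\log s=\Phi(w,\omega).$$
This proves (7).

Apply (7) with $c=0$ to the intervals $[t-1,t]$ for $t\in E$, and use (J1). ∎

### B.4 Proof of Theorem 1

**(a)** The first inequality is trivial, and the second follows from (1).

Consider a finite word $a_1,\dots,a_T$. By Lemma 1, $P_{a_T}\circ\dots\circ P_{a_1}$ has a unique fixed point in $X$. This gives a periodic orbit $(y_t)$ for the repeated word. Let $v$ be the supremum, over all words, of the mean of $\ell$ on the orbit.

The path driven by the same word satisfies $\|x_t-y_t\|\le2q^tM/\sigma$. Hence
$$\sum_{t=1}^T\ell(x_t)\le vT+\frac{2KM}{\eta\sigma^2},$$
and (5) gives $C^\star\le v+K\Delta$.

Conversely, let the adversary repeat the word forever. Summing (3) along the orbit gives
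$$\frac1n\sum_{t=1}^n\mathbb E\|\theta_{t-1}-y_t\|^2\le\Delta^2+\frac{\|\theta_0-y_0\|^2}{\eta\sigma n}.$$
By Cauchy–Schwarz, this attack earns at least the orbit mean minus $K\Delta$. Thus
$$\rho_{\rm per}\ge v-K\Delta,\tag{8}$$
and (a) follows.

**(b)** Take $\varphi=f+\iota$ and $r=\epsilon R$. By the subdifferential sum rule, every path satisfies the hypotheses of Lemma 3 with $u_t\in-\epsilon\,\partial l_{a_t}(x_t)$. Since $g_t\in\partial\varphi(x_t)$, we have $x_t=\theta^\star(g_t)$. With $s_t=\|g_t\|^2/r^2$, it follows that
$$\ell(x_t)\le S(\sqrt{s_t}).\tag{9}$$

Let $Z=(1+\xi)/2$ and $b\ge1/2$. Apply Lemma 3 to $E=\{t:s_t>b\}$; the empty case is trivial. We get
$$\frac1T\sum_{t=1}^T(s_t-b)_+\le\sup_{0<p\le1}p\Big(1-b+\frac12\log\frac1p\Big)=\frac12e^{1-2b}=\mathbb E(Z-b)_+ .$$
Since $\Psi$ is convex and nondecreasing, there is a nonnegative measure $\nu$ on $[1/2,\infty)$ with
$$\Psi(s)\le\Psi(\max\{s,\tfrac12\})=\Psi(\tfrac12)+\int(s-b)_+\,d\nu(b).$$
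As $Z\ge1/2$, integrating against $\nu$ gives $\frac1T\sum_t\Psi(s_t)\le\mathbb E\Psi(Z)$. With (9), this yields
$$\frac1T\sum_{t=1}^T\ell(x_t)\le\sup_k\{S(k)-\Psi(k^2)\}+\mathbb E\Psi(Z).$$
Apply (5) with $c_0=0$.

**(c)** Lemma 3 with $E=\{t:s_t>k^2\}$ gives $|E|\le Te^{2-2k^2}$. By (9), $\ell(x_t)\le S(k)$ outside $E$, and $\ell(x_t)\le1$ on $E$. Apply (5) with $c_0=0$.

The finite-horizon statements follow from the observation after (5). ∎

## C Mean Estimation

*Proof of Theorem 2.* **(i)** Under a constant poison $a$ with $\|a\|=R$, we have $\mathbb E\theta_t\to\epsilon a$. Jensen's inequality gives the lower bound.

For $\gamma>1$,
$$\|\theta\|^2\le\frac\gamma{\gamma-1}\|x\|^2+\gamma\|\theta-x\|^2.$$
On any path $x_t=g_t$, so Lemma 3 with $E=\{1,\dots,T\}$ gives $\sum_t\|x_t\|^2\le\epsilon^2R^2T$. Lemma 2 now gives $C^\star\le\frac\gamma{\gamma-1}\epsilon^2R^2+\gamma\Delta^2$. Take $\gamma=1+\epsilon R/\Delta$.

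**(ii)** If the poison is fixed in advance, then $\theta_t$ is a centered Gaussian plus an independent variable. The variance of the Gaussian tends to $\eta/(2-\eta)\ge\eta/2$. Shifting a centered Gaussian cannot decrease its expected absolute value, so $\rho_{\rm per}\le-\sqrt{\eta/\pi}$.

The feedback attack $a=-\operatorname{sign}\theta$ satisfies
$$\mathbb E[\theta'^2\mid\theta]\le\theta^2-2\eta(1-\eta)\epsilon|\theta|+\eta^2(1+\epsilon).$$
Telescoping gives $\rho_{\rm dyn}\ge-\eta(1+\epsilon)/(2\epsilon(1-\eta))$.

**(iii)** Here $S(k)=0$ and $K=1/\epsilon$, so the upper bound is Theorem 1(c).

Let $\lambda$ be quadratic with leading coefficient $A$. Averaging the certificate expression at $(\theta,a)$ and $(-\theta,-a)$ cancels the linear term. Therefore
$$\mathrm{Cert}(\lambda)\ge\ell(\theta)+A\,D(\theta,a),\qquad D(\theta,a):=\mathbb E\theta'^2-\theta^2\ge2\theta\,\mathbb E(\theta'-\theta).\tag{10}$$
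If $A<0$, the certificate is infinite, since $D(\theta,1)\to-\infty$ as $\theta\to\infty$.

If $A\ge0$, use $D(\theta,1)\ge2\eta\theta(\epsilon-\theta)$ at $\theta=\epsilon/2$ and at $\theta=(k+1)\epsilon$. With $x=A\eta\epsilon^2/2$, this gives
$$\mathrm{Cert}(\lambda)\ge\max\{x,\,1-4k(k+1)x\}\ge(2k+1)^{-2}.\qquad∎$$

## D Binary Classification

### D.1 Proof of Theorem 3

*Step 1: a schedule.* Let $\delta'=\delta/3$. For an integer $m\ge2$, put
$$n=\lfloor4m(k^2-1)\rfloor+1,\qquad d=4m+n,\qquad\kappa=\frac{2m-2}{2m-1},\qquad h=\kappa^n .$$
Then $d>4mk^2$ and $\kappa^2\le1-1/m$. Also $h\to e^{2-2k^2}$ as $m\to\infty$. Fix $m$ with $h\ge e^{2-2k^2}-\delta'$.

Choose $\tau_1,\dots,\tau_d$ so that $m$ of them equal $1$, one equals $\kappa^j$ for each $j=1,\dots,n$, and the remaining $3m$ equal $h$. The numbers
$$s_j=m\kappa^{2j}+\sum_{i=1}^j\kappa^{2(j-i)}$$
satisfy $s_0=m$ and $s_j=\kappa^2s_{j-1}+1$. By induction, $s_j\le m$. Consequently
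$$\sum_{i:\,\tau_i>\tau}\Big(\frac{2\tau}{\tau_i}\Big)^2\le4m\quad(h<\tau<1),\qquad\sum_{i=1}^d\Big(\frac h{\tau_i}\Big)^2=s_n+3m\le4m.\tag{11}$$
The first sum is at most $4s_j$ when $\kappa^{j+1}\le\tau<\kappa^j$.

Let $\beta=\min\{h,\ (1-2k\sqrt{m/d})/(2k)\}>0$. For $\tau\in[0,1]$, which represents the fraction of the period remaining, define
$$Y_i(\tau)=\tau\Big(1-\frac{\max\{\tau,h\}}{\tau_i}\Big)_++\beta\big(\min\{\tau,h-\tau\}\big)_+,\qquad\chi_i(\tau)=\mathbf 1[\tau<\tau_i].$$
Each $Y_i$ is continuous and piecewise smooth, with values in $[0,1]$. It vanishes at $0$ and on $[\tau_i,1]$.

Let $U=\chi-Y'$, which is defined except at finitely many points. For $\tau>h$ we have $U_i=(2\tau/\tau_i)\chi_i$. For $\tau<h$ we have $U_i=h/\tau_i\pm\beta$. By (11) and $\beta\le h$,
$$U\ge0\ \text{ entrywise},\qquad\|U\|\le2\sqrt m+\beta\sqrt d.\tag{12}$$

*Step 2: the instance.* Let $\epsilon<1/(1+k\sqrt d)$, and put
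$$\alpha=\frac{k\epsilon}{\sqrt d},\qquad\sigma=\frac{1-\epsilon}d-\alpha .$$
Both numbers lie in $(0,1)$, and
$$f(\theta)=\sum_{i=1}^d\Big[(\alpha+\sigma)(1-\theta_i)_++\frac\sigma2\theta_i^2\Big].$$
At $\theta=\mathbf 1-y$, the $i$-th component of $\partial f$ is $\{-\alpha-\sigma y_i\}$ if $y_i>0$, and $[-\alpha,\sigma]$ if $y_i=0$. Define
$$\ell(\theta)=\min\Big\{1,\ K\min_i(1-\theta_i)_+\Big\},\qquad K=\frac2{\alpha\beta^2\delta'} .$$
If $\ell(\theta^\star(g))>0$, then $g_i<-\alpha$ for every $i$, so $\|g\|>k\epsilon$. Hence $S(k)=0$.

*Step 3: the attack.* The $\tau_i$ are rational. For every sufficiently small $\eta$, we can choose a multiple $N$ of their common denominator with $N\hat\eta\in[\beta/2,\beta]$. For $0\le t\le N$, put
$$y_t=\alpha N\hat\eta\,Y(1-t/N),\qquad x_t=\mathbf 1-y_t,\qquad g_t=-\alpha\chi(1-t/N)-\sigma y_t .$$
Then $x_N=x_0$ and $x_t\ge0$ entrywise. By Step 2, $g_t\in\partial f(x_t)$.

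For $1\le t\le N$, let $I_t=(1-t/N,\,1-(t-1)/N)$. On $I_t$ the function $\chi$ is constant and equal to $\chi(1-t/N)$. Define the poison $a_t$ by
$$\epsilon a_t=g_t+\frac{x_t-x_{t-1}}{\hat\eta}=-\alpha N\int_{I_t}U-\sigma y_t.\tag{13}$$
By (12),
$$\|\epsilon a_t\|\le\alpha(2\sqrt m+\beta\sqrt d)+\alpha\beta\sqrt d=\epsilon\big(2k\sqrt{m/d}+2k\beta\big)\le\epsilon,$$
so $a_t\in\mathcal A$.

Moreover $a_t\le0$ entrywise. Thus $\langle a_t,x_t\rangle\le0$ and $\nabla l_{a_t}(x_t)=-a_t$. Equation (13) is therefore the optimality condition for $x_t=P_{a_t}(x_{t-1})$. So $(x_t)$ is the unique periodic orbit of the word $a_1,\dots,a_N$.

If $1-t/N\in[\delta',h-\delta']$, then every entry of $y_t$ is at least $\alpha\beta^2\delta'/2=1/K$, and $\ell(x_t)=1$. By (8),
$$\rho_{\rm per}\ge h-2\delta'-\frac1N-K\Delta .$$
As $\eta\to0$, we have $N\to\infty$ and $\Delta\to0$, while $K$ stays fixed. This proves the theorem. ∎

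### D.2 Proof of Theorem 4

Here $\ell(\theta)=1+\frac12(|\theta|-1)_+$, so $K=1/2$.

*Lower bound.* The instance is symmetric, so (10) applies.

- At $(\theta,a)=(1,1)$, we have $\mathbb E(\theta'-\theta)=\eta(\epsilon-\sigma)=\eta\epsilon/2$. Thus $D(1,1)\ge\eta\epsilon$.
- At $(\theta,a)=(2,0)$, we have $\mathbb E(\theta'-\theta)=-\eta(1+\epsilon)/2$, and $0<\theta'<2$ surely. Thus $-2\eta(1+\epsilon)\le D(2,0)<0$.

If $A\le0$, the second point gives $\mathrm{Cert}(\lambda)\ge3/2$. If $A>0$, then
$$\mathrm{Cert}(\lambda)-1\ge\max\big\{A\eta\epsilon,\ \tfrac12-2A\eta(1+\epsilon)\big\}\ge\frac\epsilon{4+6\epsilon}\ge\frac\epsilon6 .$$

*Upper bound.* If $|\theta^\star(g)|>1$, the optimality condition gives $|g|\ge\frac{1-\epsilon}2+\sigma|\theta^\star(g)|$. Let $k_0=(1-\epsilon)/(2\epsilon)\ge1$. Since $2\sigma=\epsilon$,
$$S(k)\le1+(k-k_0)_+\le1+(k^2-k_0^2)_+ .$$
Apply Theorem 1(b) with $\Psi(s)=(s-k_0^2)_+$, for which $\mathbb E\Psi((1+\xi)/2)=\frac12e^{1-2k_0^2}$. ∎
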